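\documentclass[reqno,11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}

\begin{document}

\title[Gaussian matrices with a three-eigenvalue source]
{A short proof of the large $n$ limit for Gaussian random matrices
with external source $-a,0,a$, when $a^2>3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Random matrices, external source, sine kernel, Airy kernel}

\begin{abstract}
We consider Gaussian Hermitian matrices with an external source whose
eigenvalues $-a,0,a$ occur in fixed proportions $\frac{1-t}2,t,\frac{1-t}2$,
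where $0<t<1$ and $a^2>3$. Xu, Fan and Chen showed, by means of a $4\times4$
Riemann--Hilbert problem, that the limiting density lives on three intervals,
with the sine kernel in the bulk and the Airy kernel at the six edges. We give
a short proof from the double integral for the kernel. The only contours are a
vertical line and one fixed level curve. At an edge they touch, and we translate
them apart by a distance of order $n^{-1/3}$. Each limit is then one application
of dominated convergence, with no splitting of the integrals and no local
deformation of the contours.
\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

Let $M$ be a random $n\times n$ Hermitian matrix with distribution
\begin{equation}\label{ens}
\frac1{Z_n}e^{-n\Tr(\frac12M^2-AM)}\,dM,
\end{equation}
where the external source $A$ has eigenvalues $a_1=a$, $a_2=0$, $a_3=-a$ with
multiplicities $n_j=t_jn$. Throughout we assume that
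\begin{equation}\label{hyp}
a>\sqrt3,\qquad t_2=t\in(0,1),\qquad t_1=t_3=\tfrac12(1-t).
\end{equation}
Here $a$ and $t$ are fixed, and $n\to\infty$ through the values for which the
$n_j$ are integers. Sources with two eigenvalues were treated by
Riemann--Hilbert methods in \cite{BK1,ABK}. Xu, Fan and Chen \cite{XFC} carried
that analysis over to the case \eqref{hyp}. Our aim is a short proof of their
three theorems.

Let $\mathcal P$ be the space of polynomials of degree less than $n$, and let
$\mathcal Q$ be the span of the functions $y^me^{-n(y^2/2-a_jy)}$,
$0\le m<n_j$, $j=1,2,3$. Choose bases with
$\int_\R P_lQ_m\,dy=\delta_{lm}$. The eigenvalues of \eqref{ens} form a
determinantal process with kernel
\begin{equation}\label{kernel}
K_n(x,y)=e^{-n(x^2-y^2)/4}\sum_{l=1}^{n}P_l(x)Q_l(y),
\end{equation}
which does not depend on the choice of bases; see \cite[Section 1]{BK2}. By
\cite[(2.10)]{DK}, this is the kernel that \cite{XFC} writes in terms of the
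Riemann--Hilbert problem. We take \eqref{kernel} as its definition.

The limits are described by the spectral curve $\phi(\xi)=x$, where
\begin{equation}\label{phi}
\phi(z)=z+\sum_{j=1}^3\frac{t_j}{z-a_j}
=\frac{z^4+(1-a^2)z^2-ta^2}{z^3-a^2z}.
\end{equation}
We shall see in Section~\ref{s:curve} that $\phi$ has six real critical points
$\pm r_j$, $0<r_1<r_2<r_3$, and that the numbers $z_j=\phi(r_j)$ satisfy
$0<z_1<z_2<z_3$. We shall also see that for $x$ in the interior of
\[
\Sigma=[-z_3,-z_2]\cup[-z_1,z_1]\cup[z_2,z_3]
\]
the equation $\phi(\xi)=x$ has exactly one root $\xi(x)$ in the upper half
plane. This root extends continuously to the endpoints, where it is real. Put
\[
\rho=\frac1\pi\im\xi,\qquad \omega=\re\xi\qquad\text{on }\Sigma .
\]
Extend $\rho$ to $\R$ by zero. Extend $\omega$ continuously so that it is affine
on the two gaps and constant on the two outer half-lines. Finally let
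\begin{equation}\label{hat}
h(x)=-\frac{x^2}4+\int_0^x\omega(s)\,ds,\qquad
\hat K_n(x,y)=e^{n(h(x)-h(y))}K_n(x,y).
\end{equation}
The kernels $K_n$ and $\hat K_n$ give the same correlation functions.

\begin{theorem}\label{t:density}
Assume \eqref{hyp}. For every $x\in\R$,
\[
\lim_{n\to\infty}\frac1nK_n(x,x)=\rho(x).
\]
The density $\rho$ is positive exactly in the interior of the three intervals
$\Sigma$. As $x\to\pm z_j$ within $\Sigma$, we have
$\rho(x)\sim\frac{\rho_j}\pi|x\mp z_j|^{1/2}$, where
$\rho_j=|\phi''(r_j)/2|^{-1/2}$.
\end{theorem}

\begin{theorem}\label{t:bulk}
Assume \eqref{hyp}, and let $x_0$ be an interior point of $\Sigma$. Then,
uniformly for $u,v$ in compact subsets of $\R$,
\[
\lim_{n\to\infty}\frac1{n\rho(x_0)}
\hat K_n\Big(x_0+\frac u{n\rho(x_0)},x_0+\frac v{n\rho(x_0)}\Big)
=\frac{\sin\pi(u-v)}{\pi(u-v)}.
\]
\end{theorem}

\begin{theorem}\label{t:edge}
Assume \eqref{hyp}, and let $x_0=\pm z_j$, $j=1,2,3$. Put $\theta=1$ at the
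right endpoints $-z_2,z_1,z_3$ and $\theta=-1$ at the left endpoints
$-z_3,-z_1,z_2$. Then, uniformly for $u,v$ in compact subsets of $\R$,
\begin{multline*}
\lim_{n\to\infty}\frac1{(\rho_jn)^{2/3}}
\hat K_n\Big(x_0+\frac{\theta u}{(\rho_jn)^{2/3}},
x_0+\frac{\theta v}{(\rho_jn)^{2/3}}\Big)\\
=\frac{\Ai(u)\Ai'(v)-\Ai'(u)\Ai(v)}{u-v}.
\end{multline*}
\end{theorem}

For $u=v$ the right sides are defined by continuity. These are Theorems 1.1--1.3
of \cite{XFC} with three misprints corrected: $n_2=t$ there stands for $n_2=tn$;
the constant $\rho_j$ belongs to $z_j$, as in Section 3 of that paper; and the
sign $\theta$ is needed at a left endpoint. The function $h$ is defined in
\cite{XFC} only on the three intervals. On each of them it agrees with ours up
to a constant, which cancels in $\hat K_n$.

The starting point of our proof is known. The double integral for $K_n$ is due
to Br\'ezin and Hikami \cite{BH} and Johansson \cite{J1}; see also \cite{BK2}.
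Our derivation by interpolation is close to \cite[Section 4]{ZJ}. The level curve
of Section~\ref{s:curve} is Biane's \cite{Bi}. The closest earlier proofs are
those of Shcherbina \cite{S1,S2}, Capitaine and P\'ech\'e \cite{CP}, and Claeys,
Neuschel and Venker \cite{CNV}. In particular, the use of this curve together
with a vertical line, and the monotonicity behind Lemma~\ref{l:ineq}, appear in
\cite{S1}, \cite[Lemma 2]{S2} and \cite[Section 2]{CNV}. Those papers allow far
more general sources, which accounts for part of their length.

What we remove is the local saddle point analysis, which those proofs retain
when they are specialized to \eqref{hyp}. It is heaviest at the edge, where the
line and the curve touch and the cubic term of the phase gives no decay along
either. In \cite{S2} the integral is therefore restricted to a disc, the phase is
made cubic by a conformal map, the contours are replaced by rays and connecting
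arcs, and the rays are truncated. Each step needs its own error estimate. In
\cite{CP} the closed contour is divided in two and the resulting kernels are
analyzed by the saddle point method. Here all of this is replaced by
Lemma~\ref{l:shift}: a rigid translation of the two contours keeps them away from
the pole and gives Gaussian bounds along their whole length, at inner and outer
edges alike. Offsets of order $n^{-1/3}$ are a familiar device (see \cite{J2} for
circles), but we have not seen this lemma elsewhere. In the bulk, where
\cite{CNV} estimates seven pieces of the integral, we use only a pointwise
inequality and do not expand the phase at all. That idea goes back to Okounkov's
treatment of random partitions \cite{Ok}. Lastly, the single evaluation
\eqref{three} takes the place of the discriminant computations of \cite{XFC}.
No result of these papers is assumed below.

\section{Integral Formula for the Kernel}

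Let
\[
p(z)=\prod_{j=1}^3(z-a_j)^{n_j},\qquad E_x(z)=p(z)e^{n(z^2/2-xz)},
\]
so that $E_x'/E_x=n(\phi-x)$. All vertical lines are oriented upwards.

\begin{proposition}\label{p:formula}
Let $\Omega$ be a bounded open set containing $a_1,a_2,a_3$, with smooth,
positively oriented boundary $\Gamma$. Let $L$ be a vertical line that meets
$\Gamma$ in at most finitely many points. Then
\begin{multline}\label{formula}
e^{-n\int_y^x\omega}\,\frac1n\hat K_n(x,y)
=\frac1{2\pi i}\int_{L\cap\Omega}e^{n(y-x)w}\,dw\\
+\frac1{(2\pi i)^2}\int_L\oint_\Gamma\frac{E_x(w)}{E_y(z)}\,\frac{dz\,dw}{w-z}.
\end{multline}
\end{proposition}

\begin{proof}
Put $G_y(z)=e^{-n(z-y)^2/2}$ and $b=\sqrt{n/2\pi}$. The heat operator
$T=\exp(\frac1{2n}\frac{d^2}{dz^2})$ is invertible on $\mathcal P$, with the
usual Gaussian formulas
\[
TP(z)=b\int_\R G_y(z)P(y)\,dy,\qquad
T^{-1}P(x)=\frac bi\int_Le^{n(w-x)^2/2}P(w)\,dw .
\]
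For an entire function $G$, let $IG\in\mathcal P$ be the polynomial that has the
same derivatives as $G$ of orders $m<n_j$ at each $a_j$. Set
$k(x,y)=b\,(T^{-1}IG_y)(x)$. As a function of $y$, this is a linear combination
of the $G_y^{(m)}(a_j)$, $m<n_j$, so it belongs to $\mathcal Q$. For
$P\in\mathcal P$,
\[
\int_\R k(x,y)P(y)\,dy=(T^{-1}ITP)(x)=P(x).
\]
Taking $P=P_l$ shows that $k(x,y)=\sum_lP_l(x)Q_l(y)$. By \eqref{kernel} and
\eqref{hat}, the left side of \eqref{formula} is therefore
\[
\frac{e^{-n(x^2-y^2)/2}}{2\pi i}\int_Le^{n(w-x)^2/2}\,IG_y(w)\,dw .
\]
It remains to insert Hermite's interpolation formula, which for $w\notin\Gamma$
reads
\begin{align*}
IG_y(w)&=\frac1{2\pi i}\oint_\Gamma\frac{p(w)-p(z)}{(w-z)p(z)}\,G_y(z)\,dz\\
&=\mathbf 1_\Omega(w)G_y(w)
+\frac1{2\pi i}\oint_\Gamma\frac{p(w)}{p(z)}\,\frac{G_y(z)}{w-z}\,dz .
\end{align*}
Indeed, the first line is a polynomial in $\mathcal P$, and the second shows
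that in $\Omega$ it differs from $G_y$ by a holomorphic multiple of $p$.
\end{proof}

\section{Spectral Curve and Contours}\label{s:curve}

From now on we take
\[
g(z)=\sum_{j=1}^3\frac{t_j}{|z-a_j|^2},\qquad
\Omega=\{g>1\},\qquad \Gamma=\{g=1\},
\]
with $g(a_j)=\infty$. Directly from \eqref{phi},
\begin{equation}\label{imphi}
\im\phi(z)=(1-g(z))\im z,\qquad\qquad \phi'=1-g\quad\text{on }\R .
\end{equation}

On the real axis $g$ is even, is strictly convex between its poles, and
decreases to $0$ on $(a,\infty)$. Moreover
\begin{equation}\label{three}
g\big(a/\sqrt3\big)=\frac{3t}{a^2}+\frac{3(1-t)}{a^2}=\frac3{a^2}<1 .
\end{equation}
Hence $\phi'=1-g$ has exactly six real zeros $\pm r_j$, all simple, with
$0<r_1<r_2<a<r_3$. Off the real axis, $g$ has a negative derivative with respect
to $|\im z|$, and $g\to0$ at infinity. So $\Gamma$ is a regular level set,
consisting of three smooth ovals over the intervals $[-r_3,-r_2]$, $[-r_1,r_1]$
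and $[r_2,r_3]$. They are symmetric about $\R$, and their tangents are vertical
exactly at the six real points.

For $\alpha$ in these intervals, let $\gamma(\alpha)=\alpha+i\beta(\alpha)$ be
the point of $\Gamma$ with $\beta(\alpha)\ge0$. For all other real $\alpha$, put
$\beta(\alpha)=0$ and $\gamma(\alpha)=\alpha$. Then $\gamma$ is continuous, and
\begin{equation}\label{slack}
g(\gamma)\le1,\qquad (1-g(\gamma))\,\beta=0 .
\end{equation}

\begin{lemma}\label{l:mono}
The function $\psi=\phi\circ\gamma$ is an odd increasing homeomorphism of $\R$.
\end{lemma}

\begin{proof}
It is real by \eqref{imphi} and \eqref{slack}. It is continuous and odd, and
$\psi(\alpha)-\alpha\to0$ at infinity. For $\alpha\ne\pm r_j$,
\[
\re\phi'(\gamma)=1-\sum_j t_j\re\,(\gamma-a_j)^{-2}\ge1-g(\gamma)\ge0 .
\]
The first inequality is strict if $\gamma\notin\R$, and the second is strict if
$\gamma\in\R$. Taking real parts in $\gamma'=\psi'/\phi'(\gamma)$ gives
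$1=\psi'\re(1/\phi'(\gamma))$, so $\psi'>0$.
\end{proof}

In particular the numbers $z_j=\psi(r_j)$ satisfy $0<z_1<z_2<z_3$. The
continuous function $\xi=\gamma\circ\psi^{-1}$ solves $\phi(\xi(x))=x$, and it is
nonreal exactly in the interior of $\Sigma$. By \eqref{imphi}, any root in the
upper half plane lies on $\Gamma$, so it equals $\xi(x)$. This proves the facts
about $\phi$ stated in Section~1. Note that $\xi$ is now defined on all of $\R$,
with $\rho=\frac1\pi\im\xi$ and $\xi(-x)=-\overline{\xi(x)}$.

Fix $x_0\in\R$ and define the phase
\[
F(z)=\frac1n\log|E_{x_0}(z)|
=\re\Big(\frac{z^2}2-x_0z\Big)+\sum_jt_j\log|z-a_j| .
\]
It does not depend on $n$, and it satisfies $F(\bar z)=F(z)$ and
$dF=\re\big((\phi-x_0)\,dz\big)$.

\begin{lemma}\label{l:ineq}
\textup{(a)} $F(z)>F(\xi(x_0))$ for all $z\in\Gamma$ other than $\xi(x_0)$ and
its conjugate.

\textup{(b)} For all real $\alpha$ and all real $s\ne\pm\beta(\alpha)$,
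\[
F(\alpha+is)<F(\gamma(\alpha))-\tfrac12\big(1-g(\gamma(\alpha))\big)s^2
\le F(\gamma(\alpha)).
\]
\end{lemma}

\begin{proof}
(a) Since $\psi$ is real, $\frac d{d\alpha}F(\gamma(\alpha))=\psi(\alpha)-x_0$
for $\alpha\neq\pm r_j$. By Lemma~\ref{l:mono}, $F\circ\gamma$ has a strict
global minimum at $\psi^{-1}(x_0)$.

(b) As $\log(1+X)<X$ for $X\ne0$,
\begin{align*}
F(\alpha+is)-F(\gamma)
&=-\frac{s^2-\beta^2}2
+\frac12\sum_jt_j\log\Big(1+\frac{s^2-\beta^2}{|\gamma-a_j|^2}\Big)\\
&<-\frac{s^2-\beta^2}2\,\big(1-g(\gamma)\big).
\end{align*}
Now use \eqref{slack}.
\end{proof}

\section{Translation of the Contours at Edge Points}\label{s:shift}

In this section $x_0$ is a right endpoint of $\Sigma$. Then
$r=\xi(x_0)\in\{-r_2,r_1,r_3\}$ is the rightmost point of one of the ovals, and
\begin{equation}\label{quad}
\phi(z)-x_0=\kappa(z-r)^2+O(|z-r|^3),\qquad
\kappa=\tfrac12\phi''(r)=-\tfrac12g'(r)>0 .
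\end{equation}
Putting $z=\xi(x)$, we find
$\xi(x)=r+i\sqrt{(x_0-x)/\kappa}+o(|x-x_0|^{1/2})$ as $x\uparrow x_0$. Since
$\omega$ is affine just to the right of $x_0$, it follows that
\begin{equation}\label{root}
\begin{aligned}
\rho(x)&\sim\pi^{-1}\kappa^{-1/2}|x-x_0|^{1/2}&&(x\uparrow x_0),\\
\omega(x)&=r+o(|x-x_0|^{1/2})&&(x\to x_0).
\end{aligned}
\end{equation}

The line $r+i\R$ touches $\Gamma$ at $r$. We move the line to the right and
$\Gamma$ to the left. Below, $c$ and $C$ denote positive constants that do not
depend on $\eps$ or $n$.

\begin{lemma}\label{l:shift}
For all sufficiently small $\eps>0$,
\begin{align}
F(w+\eps)-F(r)&\le C\eps^3-c\,\eps|w-r|^2,&& w\in r+i\R,\label{upper}\\
F(r)-F(z-\eps)&\le C\eps^3-c\,\eps|z-r|^2,&& z\in\Gamma.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
We have $\gamma(r+\eps)=r+\eps$. By \eqref{quad}, $F(r+\eps)-F(r)=O(\eps^3)$
and $1-g(r+\eps)=\phi'(r+\eps)\ge\kappa\eps$. So \eqref{upper} is
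Lemma~\ref{l:ineq}(b) with $\alpha=r+\eps$.

The function $\phi$ is real on $\Gamma$, and $\phi'(z)=O(|z-r|)$ in a
neighborhood of $\Gamma$. Taylor's formula in $\eps$ thus gives, uniformly for
$z\in\Gamma$,
\[
F(z-\eps)-F(r)=\big[F(z)-F(r)\big]+\eps\big[x_0-\phi(z)\big]
+O(\eps^2|z-r|+\eps^3).
\]
The first bracket is nonnegative by Lemma~\ref{l:ineq}(a). On a small open arc
of $\Gamma$ around $r$ we have $\phi(z)=\psi(\re z)\le x_0$, so by \eqref{quad}
the second bracket is at least $\frac\kappa2|z-r|^2$. The error term is at most
$\frac\kappa4\eps|z-r|^2+C\eps^3$ in modulus, which proves \eqref{lower} on the
arc. On the rest of $\Gamma$ the first bracket has a positive lower bound, by
Lemma~\ref{l:ineq}(a) and compactness. All other terms are $O(\eps)$, so
\eqref{lower} holds there too.
\end{proof}

\section{Proofs of the Results}

Since $n_1=n_3$, the reflection $x\mapsto-x$ preserves $\mathcal P$ and
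$\mathcal Q$. Also $\rho$ and $h$ are even. Hence
$\hat K_n(-x,-y)=\hat K_n(x,y)$, and among the six endpoints we need only treat
the three right ones.

\begin{proof}[Proof of Theorems \ref{t:density} and \ref{t:bulk}]
Let $x_0$ be any real number other than the six endpoints. Write
$\xi(x_0)=\alpha+i\beta$, so that $\beta=\pi\rho(x_0)$. Apply \eqref{formula}
with $L=\alpha+i\R$, $x=x_0+u/n$ and $y=x_0+v/n$, where $u,v$ are bounded. Since
$L\cap\Omega=\{\alpha+is:|s|<\beta\}$, the first term on the right equals
\begin{equation}\label{sine}
\frac{e^{(v-u)\alpha}}{2\pi}\int_{-\beta}^{\beta}e^{i(v-u)s}\,ds
=e^{(v-u)\alpha}\,\frac{\sin\beta(u-v)}{\pi(u-v)} .
\end{equation}
The factor $e^{vz-uw}$ is bounded on $L\times\Gamma$, so the modulus of the
second term is at most
\begin{equation}\label{rest}
C\int_L\int_\Gamma\frac{e^{n(F(w)-F(z))}}{|w-z|}\,|dz|\,|dw| .
\end{equation}

This integral is finite when $n$ is replaced by $1$. Indeed, $e^{F(w)}$ has
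Gaussian decay along $L$, and $L$ either misses $\Gamma$ or crosses it
transversally at two points. Near a crossing,
$|w-z|^{-1}\le C(s^2+\tau^2)^{-1/2}$ in arclength coordinates $s,\tau$ measured
from that point, and this is locally integrable in the plane. By
Lemma~\ref{l:ineq},
\[
F(w)<F(\xi(x_0))\le F(z)\qquad
\text{for }w\in L\setminus\{\alpha\pm i\beta\},\ z\in\Gamma .
\]
So the integrand in \eqref{rest} decreases to $0$ almost everywhere, and
\eqref{rest} tends to $0$ by dominated convergence.

Taking $u=v=0$ gives $\frac1nK_n(x_0,x_0)\to\beta/\pi=\rho(x_0)$. If $x_0$ is
interior to $\Sigma$, then $n\int_y^x\omega=(u-v)\alpha+o(1)$, which cancels the
exponential in \eqref{sine}. Replacing $u,v$ by $u/\rho(x_0),v/\rho(x_0)$ gives
Theorem~\ref{t:bulk}.

The behavior of $\rho$ near an endpoint is \eqref{root}. At the endpoint itself
$\frac1nK_n(x_0,x_0)=O(n^{-1/3})$ by Theorem~\ref{t:edge}, which is proved
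independently below. This completes Theorem~\ref{t:density}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:edge}]
Let $x_0$, $r$ and $\kappa=\rho_j^{-2}$ be as in Section~\ref{s:shift}. Put
\[
\eps=(\kappa n)^{-1/3},\qquad x=x_0+\frac u{n\eps},\qquad y=x_0+\frac v{n\eps},
\]
where $u,v$ are bounded. Then $n\eps=(\rho_jn)^{2/3}$, and
$n\int_y^x(\omega-r)\to0$ by \eqref{root}.

For large $n$ the set $\Omega-\eps$ still contains the $a_j$, and its distance
from the line $r+\eps+i\R$ is at least $2\eps$. We apply \eqref{formula} to this
set and this line, so that the single integral is absent. The substitution
$w=r+\eps W$, $z=r+\eps Z$ gives
\begin{equation}\label{scaled}
\frac1{n\eps}\hat K_n(x,y)=\frac{1+o(1)}{(2\pi i)^2}
\int_{1+i\R}\oint_{\Gamma_n}
\frac{H_n(W)e^{-uW}}{H_n(Z)e^{-vZ}}\,\frac{dZ\,dW}{W-Z}.
\end{equation}
Here $\Gamma_n=\eps^{-1}(\Gamma-r)-1$, we have $|W-Z|\ge2$, and by \eqref{quad}
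\[
H_n(W):=\frac{E_{x_0}(r+\eps W)}{E_{x_0}(r)}\longrightarrow e^{W^3/3}
\]
locally uniformly in the complex plane, because $E_{x_0}'/E_{x_0}=n(\phi-x_0)$
and $n\kappa\eps^3=1$.

Parametrize $\Gamma$ by arclength as $z(\tau)$, with $\tau$ in a bounded
interval. Run through the ovals one after another, with $z(0)=r$ halfway along
its oval. Then $z'(0)=i$ and $c|\tau|\le|z(\tau)-r|\le C|\tau|$. In
\eqref{scaled} use the parameters $s,\sigma$ given by
\[
W=1+is,\qquad Z=\frac{z(\eps\sigma)-r}\eps-1,
\]
and extend the integrand by zero to all $(s,\sigma)\in\R^2$. We have
$|dZ/d\sigma|=1$, and for fixed $\sigma$ we have $Z\to-1+i\sigma$ and
$dZ/d\sigma\to i$. Adding \eqref{upper} and \eqref{lower} and multiplying by
$n$, we obtain
\[
|H_n(W)/H_n(Z)|\le Ce^{-c(s^2+\sigma^2)},
\]
while $|e^{vZ-uW}|\le e^{C(1+|\sigma|)}$. By dominated convergence,
\eqref{scaled} converges, uniformly for bounded $u,v$, to
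\[
\frac1{(2\pi i)^2}\int_{1+i\R}\int_{-1+i\R}
\frac{e^{W^3/3-uW}}{e^{Z^3/3-vZ}}\,\frac{dZ\,dW}{W-Z}
=\int_0^\infty\Ai(u+\lambda)\Ai(v+\lambda)\,d\lambda .
\]
The equality follows from $(W-Z)^{-1}=\int_0^\infty e^{-\lambda(W-Z)}d\lambda$,
the substitution $Z\mapsto-Z$, and the formula
$\Ai(u)=\frac1{2\pi i}\int_{1+i\R}e^{W^3/3-uW}dW$. Finally, the Airy equation
gives
\begin{multline*}
\frac{d}{d\lambda}
\big[\Ai(u+\lambda)\Ai'(v+\lambda)-\Ai'(u+\lambda)\Ai(v+\lambda)\big]\\
=(v-u)\Ai(u+\lambda)\Ai(v+\lambda).
\end{multline*}
Integrating over $\lambda>0$ identifies the limit with the kernel in the
theorem.
\end{proof}

\end{document}
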